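# Should Bob Wait? Making Online Mechanisms Time-Truthful by Exact Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of an online sensing market can lie about when they are available as well as about their costs. We give a black-box conversion of any bid-independent mechanism for impatient users into a mechanism that is truthful in both respects.

Suppose that availability windows are drawn independently from known distributions, and that cheaper users are not more patient. Let $\kappa<1$ be the largest probability that a user is present at a given step. Then the converted mechanism is universally truthful, and its winners have *exactly* the distribution that the original produces on a random $1-\kappa$ fraction of the users. Its expected payments are no larger. If the original prices ignore earlier losers, no users are lost at all. Without the assumption on patience, payments may have to grow by a factor $\Omega(n)$.

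We give two extensions for monotone submodular objectives, each with an arbitrarily small further loss. The first handles unknown windows matched to users at random, provided that $n$ and a congestion bound are known and almost all windows span $\Omega(\log n)$ arrivals. The second keeps a hard budget in large markets with known window distributions, and is truthful in expectation.

## I. Introduction

A crowdsourcer who buys sensing data online must decide about each user before that user leaves. Good online mechanisms change their prices as they learn. A user who can stay for a while may therefore hide until the price is high.

Zhao, Li and Ma [1] posed this problem for a buyer with a budget and a submodular value function. They designed a mechanism, OMZ, for users who leave at once, and revised it into a mechanism, OMG, for users who can wait. They expected the revision to lose little value, but proved no bound on the loss. Later budget-feasible mechanisms [5]–[8] take arrival times as given, and the time-truthful auctions of [2]–[4] are tailored to particular problems or families of mechanisms.

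This paper studies the general form of the step from OMZ to OMG. Can *every* mechanism for impatient users be made time-truthful, with almost the same performance? We show that it can when users are spread out in time. The loss is controlled by the *congestion* $\kappa$, the largest fraction of users present at once. In the simulations of [1], $\kappa$ is about $1/12$.

- **Known statistics (Theorem 1).** Let windows be independent with known distributions, and let cheaper users be no more patient than expensive ones. We reproduce the entire distribution of winners that the given mechanism has on a random $1-\kappa$ fraction of the users, at no larger expected payment. The statement holds whatever the objective or feasibility constraint. For prices that ignore earlier losers, as in dynamic pricing, the reproduction is exact on the whole population.
- **Unknown windows (Theorem 2).** Let an adversary choose the windows and match them to users at random, as in [2]. Given $n$ and a congestion bound, we lose only a further $O(\delta)$ fraction of a monotone submodular objective, provided that almost all windows span $\Omega(\delta^{-4}\log n)$ arrivals.
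- **Hard budgets (Theorem 3).** The first two mechanisms control payments only in expectation. For large markets with known statistics, a variant never exceeds the budget and is truthful in expectation. It turns any ratio $\rho$ for impatient users in the problem of [1] into $\rho/(1-\kappa)+o(1)$.

When windows are independent of costs and their distribution is known, we also obtain a time-truthful 5-competitive auction for every matroid, at any congestion.

The main idea is to run the given mechanism on a simulated arrival sequence. A waiting user is offered every price that it could get by hiding, so hiding is useless. Each offer is valid only with some probability, chosen so that the user enters the sequence at the same rate as an impatient user. A lower bid accepts more of the earlier offers, so it needs a *higher* probability later. The correction is therefore monotone in the bid, which is what cost-truthfulness requires. Rejections are supplied by users who have already left.

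Section II gives the model. Sections III–V present the three mechanisms. Section VI discusses related work, and Section VII concludes.

## II. System Model and Problem Formulation

There are $n$ users and time steps $1,\dots,T$. User $i$ has a public label, which includes its task set, a private cost $c_i\in\mathbb R$, and a private *window* $W_i=[a_i,d_i]$. When it appears, it reports a bid $b_i$ and a window $\hat W_i\subseteq W_i$. It can be selected only during $\hat W_i$, and its payment $p_i$ is due at the end of $\hat W_i$. Its utility is $p_i-c_i$ if it is selected and $p_i$ otherwise. Negative costs and payments describe buyers, so ordinary auctions are included.

We use the following properties.

- **Universal truthfulness:** for every outcome of the mechanism's coins and all reports of the others, reporting $(c_i,W_i)$ maximizes the utility of user $i$.
- **Truthfulness in expectation:** the same holds for the expectation over the coins.
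- **Individual rationality:** a truthful user never has negative utility.
- **Budget feasibility:** the payments never total more than $B$.
- **Competitiveness:** a mechanism is $\rho$-competitive if its selected set $S$ satisfies $\mathbb E V(S)\ge \mathrm{OPT}/\rho$.

Here $V$ is monotone submodular with $V(\emptyset)=0$. OPT is its maximum over a downward-closed family, such as the sets of total cost at most $B$. If a random subset of $O$ contains each member with probability $p$, its expected value is at least $pV(O)$.

**Definition 1 (Base mechanism).** A *base mechanism* $\mathcal M$ draws a random seed and receives users one at a time, with increasing *stamps* in $[0,1]$. Its *history* $H$ lists the earlier users with their bids and stamps. User $i$ with stamp $x$ is offered a price $\pi(i,x,H)\in\mathbb R\cup\{-\infty\}$. It wins, and is paid that price, if and only if $b_i\le\pi(i,x,H)$. We call $\mathcal M$ *winner-driven* if its prices depend on $H$ only through the entries of winners.

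This is the standard bid-independent form of a cost-truthful online auction [11]. Some offers may also exclude a bid equal to the price, which changes nothing below. We write $\mathcal M(p)$ for the run in which each user takes part independently with probability $p$, with an independent uniform stamp.

Labels and costs are arbitrary. We consider two models for the windows. They matter only for performance, since our incentive and budget guarantees hold on every input.

**Known statistics.** The windows are independent, and the mechanism knows

$$\nu_c(a,t)=\Pr[a_i=a,\ d_i\ge t]\quad\text{for a user of cost }c\qquad(a\le t).$$

The arrival probability $\alpha_t=\nu_c(t,t)$ does not depend on $c$. We assume that $\nu_c(a,t)$ is nondecreasing in $c$: *cheaper users are not more patient*. This holds in particular when windows are independent of costs. The congestion is

$$\kappa=\sup_c\max_t\sum_{a\le t}\nu_c(a,t).$$

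The mechanism need not know $n$.

**Unknown windows.** An adversary fixes $n$ windows, which are assigned to the users by a uniformly random bijection. The mechanism knows $n$ and a number $\kappa$ such that no step lies in more than $\kappa n$ windows.

## III. Online Mechanism under Known Statistics

The obvious approach is to repeat offers to waiting users and raise a winner's payment when prices rise. This changes the distribution of winners, and it can also break cost-truthfulness.

**Example 1.** Run OMG with the parameters of the examples in [1], namely $T=8$, $B=16$, $\epsilon=1/2$ and $\delta=1$. Two users cover the same single point, and ties favor user 1. User 1 has cost 3 and window $[1,3]$. User 2 has cost 1 and window $[1,1]$.

If user 1 is truthful, user 2 wins at price 2 and user 1 gets nothing. If user 1 bids 2, it wins at step 1 and shuts out user 2. The density threshold falls to $1/4$ at step 2, and its payment rises to 4. Thus OMG, as written, is not cost-truthful.

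### A. Mechanism Design

Our *ticket mechanism for known statistics*, TMK, *feeds* users to $\mathcal M$, meaning that it appends them to the history.

**The clock.** Assume $\kappa<1$. Let $D_t=\inf_c\Pr[d_i<t\mid c_i=c]$, and set

$$\sigma_0=0,\qquad \sigma_t=\min\{\sigma_{t-1}+\alpha_t,\ D_t\},\qquad q_t=\sigma_t-\sigma_{t-1}.$$

Each user will be fed at step $t$ with probability $q_t$. Since $D_t$ is nondecreasing, $0\le q_t\le\alpha_t$. Unrolling the recursion gives

$$\sigma_T=\min_t\Big(D_t+\sum_{s>t}\alpha_s\Big)=1-\kappa .$$

**Turns.** Each user receives independent uniform numbers $u_i,X_{i,1},\dots,X_{i,T}$ in $(0,1)$. In every step the users take turns in increasing order of $u_i$. The stamp of turn $(i,t)$ is $(\sigma_{t-1}+u_iq_t)/\sigma_T$.

Let $\pi_{i,t}$ be the price that $\mathcal M$ would offer user $i$ with this stamp, given the history before this turn. Prices for steps before a user's arrival are computed from the stored history when it arrives.

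**Tickets.** For a price sequence $(\pi_t)$ and a bid $b$, define recursively

$$m_t(b)=\sum_{a\le t}\nu_b(a,t)\prod_{s=a}^{t-1}\big(1-\beta_s(b)\big),\qquad \beta_t(b)=\frac{q_t}{m_t(b)}\,\mathbf 1[b\le\pi_t],\tag{1}$$

$$g_t(b)=\sum_{s\le t}\alpha_s-\sigma_{t-1}-m_t(b),\qquad \gamma_t(b)=\frac{q_t}{g_t(b)}\,\mathbf 1[b>\pi_t],\tag{2}$$

with $0/0=0$. Both $\beta_t$ and $\gamma_t$ lie in $[0,1]$. Indeed, the term $a=t$ gives $m_t\ge\alpha_t\ge q_t$. Also $m_t$ is at most the probability of being present at $t$, so $g_t\ge D_t-\sigma_{t-1}\ge q_t$. We say that bid $b$ *has a ticket* at turn $(i,t)$ if $X_{i,t}<\beta_t(b)$.

> **Algorithm 1 (TMK).** At turn $(i,t)$ of a user who has arrived and has not been fed:
>
> 1. If $t\in\hat W_i$ and $b_i$ has a ticket, select $i$ and feed it.
> 2. If $\hat W_i$ ended before $t$ and $X_{i,t}<\gamma_t(b_i)$, feed $i$ without selecting it.
>
> When a selected user departs, pay it the supremum of the bids with which it would have been selected, keeping its reported window, the other reports and all coins fixed. Pay the other users nothing.

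If $\mathcal M$ is winner-driven, we omit rule 2 and take $q_t=\alpha_t$. Then $\sigma_T=1$, and no condition on $\kappa$ is needed.

**Example 2.** Let the windows $[1,1]$, $[1,2]$ and $[2,2]$ have probabilities $1/4$, $1/4$ and $1/2$. A winner-driven mechanism offers Bob 2 at step 1 and 8 at step 2. A bid of at most 2 has a ticket at both steps. A bid in $(2,8]$ has $m_2=3/4$, so it has a ticket at step 2 with probability $2/3$.

With cost 5, Bob is selected with probability $1/2$ and paid 8. With cost 1, he is always selected and is paid 5 on average. Both outcomes match those of an impatient Bob.

### B. Mechanism Analysis

The *reference run* of user $i$ is the run without $i$, with the same coins. Its histories define the *reference prices* of $i$.

**Lemma 1.** *TMK is universally truthful and individually rational.*

*Proof.* For fixed prices, $\beta_t(b)$ is nonincreasing in $b$. To see this, let $b<b'$ and assume the claim for earlier steps. Each factor in $m_t(b)$ is at most the corresponding factor in $m_t(b')$. Moreover, $b'\le\pi_t$ implies $b\le\pi_t$. Hence $\beta_t(b)\ge\beta_t(b')$.

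Now fix the coins and the other reports. Until user $i$ is fed, it affects nobody, so the run agrees with its reference run. During its reported window it is fed only if it is selected. Thus a report $(b,W)$ is selected exactly when $b$ has a ticket, under the reference prices, at some $t\in W$.

The set of such bids is downward closed and grows with $W$. Let $\tau_i(W)$ be its supremum. Any report with $W\subseteq W_i$ earns either $0$ or $\tau_i(W)-c_i$. This is at most $(\tau_i(W_i)-c_i)^+$, which is what the true report earns. ∎

The payment uses the reference run only up to the user's departure, so it is available on time.

**Lemma 2.** *Under truthful reports, the selected set has the distribution of the winners of $\mathcal M(\sigma_T)$.*

*Proof.* First let one user of cost $c$ face a fixed price sequence. We show by induction that it is fed at step $t$ with probability $q_t$.

Before that turn, it has been fed with probability $\sigma_{t-1}$, and it has not arrived with probability $\sum_{s>t}\alpha_s$. It is present and unfed with probability $m_t(c)$. The remaining probability $g_t(c)$ is that of having departed unfed. If $c\le\pi_t$, rule 1 feeds it with probability $m_t\beta_t=q_t$. Otherwise rule 2 feeds it with probability $g_t\gamma_t=q_t$.

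Next fix the seed and all $u_i$. Consider an assignment of feeding steps $t_i\in\{1,\dots,T,\infty\}$, where $\infty$ means never. It determines the history before every turn, and hence $\pi_{i,t}$ for all $t\le t_i$. By induction over the turns, the run realizes this assignment if and only if each user $i$, facing these fixed prices alone, is fed at $t_i$.

Each of these events depends only on one user's window and ticket coins. They are therefore independent, and the assignment has probability

$$\prod_i q_{t_i},\qquad\text{where } q_\infty=1-\sigma_T.\tag{3}$$

So users are fed independently with probability $\sigma_T$. Averaging over the $u_i$, their stamps are independent and uniform, and they are fed in stamp order. Finally, $\mathcal M$ accepts exactly the users fed by rule 1.

In the winner-driven case, apply the same argument to assignments that list only winners. A winner at step $t$ contributes the factor $q_t\mathbf 1[c_i\le\pi_{i,t}]$. Every other user contributes $1-\sum_tq_t\mathbf 1[c_i\le\pi_{i,t}]$. The same factors arise in $\mathcal M(1)$, where each user has one turn, at step $t$ with probability $q_t$. ∎

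**Lemma 3.** *Each user's expected payment is at most its expected payment in $\mathcal M(\sigma_T)$. Equality holds if windows are independent of costs.*

*Proof.* Fix the reference prices of $i$, which are independent of its window and ticket coins. For $z\ge c_i$ we have $\nu_{c_i}\le\nu_z$. So the probability that the first ticket of bid $z$ in $W_i$ occurs at step $t$ is at most $m_t(z)\beta_t(z)=q_t\mathbf 1[z\le\pi_{i,t}]$. Summing over $t$ and integrating over $z\ge c_i$ gives

$$\mathbb E\big(\tau_i(W_i)-c_i\big)^+\le\sum_tq_t(\pi_{i,t}-c_i)^+,\tag{4}$$

with equality when $\nu_c$ does not depend on $c$.

By Lemma 2 applied to the other users, the expectation of the right side is the expected utility of $i$ in $\mathcal M(\sigma_T)$. The selection probabilities agree, so the same comparison holds for payments. ∎

If windows are independent of costs, $\beta_t(b)$ changes only at reference prices. Each payment is then found by testing $O(T)$ bids. We have proved the following.

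**Theorem 1.** *Assume known statistics. Let $p=1$ if $\mathcal M$ is winner-driven, and $p=1-\kappa>0$ otherwise. TMK is universally truthful and individually rational. For every cost vector, its winners are distributed exactly as in $\mathcal M(p)$, and no user's expected payment is larger.*

*If windows are independent of costs, the expected payments are equal, and TMK uses $\mathrm{poly}(n,T)$ arithmetic operations and price queries.*

High congestion can be handled by an offline auction.

**Corollary 1.** *Assume known statistics, with windows independent of costs. Suppose that, on an instance and all its subinstances, $\mathcal M$ is $\rho$-competitive and some universally truthful, individually rational offline mechanism has ratio $\rho'$. Then there is a universally truthful online mechanism with ratio*

$$\min\{\rho/(1-\kappa),\ \rho'/\kappa\}\le\rho+\rho'.$$

*One may always take $\rho'=\rho$.*

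*Proof.* Theorem 1 gives the first ratio. For the second, run the offline mechanism on the users present at the most congested step. Each user is present independently with probability $\kappa$, and missing that step cannot help a user. Running $\mathcal M$ with artificial stamps is one such offline mechanism. ∎

**Corollary 2.** *Under the same assumption on windows, every matroid has a universally truthful online auction with welfare ratio $\min\{4/(1-\kappa),1/\kappa\}\le5$.*

*Proof.* Singla's algorithm [9] keeps a set $C$, initially a random half of the elements. It processes all elements in an independent random order. It toggles an element's membership in $C$ unless this changes which processed elements lie in the greedy basis of $C$. An element is accepted when it is inserted and enters that basis. The accepted set is independent and contains each element of the greedy optimum with probability at least $1/4$ [10, Theorem 2.2].

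To run it with stamps, let the initial half consist of the stamps $x<1/2$, and process each of these at time $x+1/2$.

The algorithm is bid-independent. An arrival not spanned by $C$ is accepted at any value, and a loop never is. Any other arrival forms a circuit with the greedy basis. It is accepted exactly when it beats the lightest other element of that circuit and that element is unprocessed. Apply Corollary 1 with $\rho=4$ and the VCG auction, for which $\rho'=1$. ∎

The assumption on patience cannot be removed from Theorem 1.

**Proposition 1.** *Let $T=n$, let arrivals be independent and uniform, and let costs lie in $\{0,1\}$. Suppose that users of cost 1 leave at once and users of cost 0 stay until $T$. There is a winner-driven $\mathcal M$, with expected total payment at most $1/n$, that has the following property.*

*If a mechanism is individually rational, truthful in expectation, and has the winner distribution of $\mathcal M(1)$ for every cost vector, then its expected total payment is at least $1/6-1/n$ when all costs are zero.*

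The proof is in Appendix A.

## IV. Online Mechanism under Unknown Windows

We can estimate (1) from a sample, but an arbitrary base mechanism may be sensitive to the errors. Our second mechanism, TMU, cancels them. It balances each selection of a waiting user with a random move in the opposite direction.

### A. Mechanism Design

Fix $0<\delta\le1/30$ and put

$$h=36\,\delta^{-2}\ln n,\qquad\Delta=12h/\delta^2,\qquad N=\lfloor(1-\kappa-8\delta)n\rfloor .$$

We assume that $N\ge1$, and that all but $\delta n$ windows contain at least $\Delta$ of the $n$ arrival times, counted with multiplicity.

Let $\mathcal M[N]$ be the run of $\mathcal M$ on $N$ uniformly chosen users in random order. We draw $N$ sorted uniform stamps as part of the seed and give the $j$th to the $j$th user fed. After $N$ users, all prices are $-\infty$.

**Roles.** Each user independently becomes an *observer* with probability $\delta$, a *donor* with probability $\delta$, and a *player* otherwise. Only players can be fed or selected. For a set $F$ of windows, let $\hat n(F)$ be $1/\delta$ times the number of observer windows in $F$. Each window has a *key*, which is its departure time with an independent random tie-breaker.

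**Rounds.** Put $t_0=0$. Round $k$ takes place at the first step $t_k$ for which the windows arriving in $(t_{k-1},t_k]$ have $\hat n\ge\Delta/2$. Let $F_k$ be those among them that contain $t_k$. Define

$$r_k=\min\Big\{\hat n(F_k),\ \hat n(\{d<t_k\})-\sum_{j<k}r_j\Big\},$$

and replace $r_k$ by $0$ if it is below $h/\delta$.

Split off consecutive blocks $R_1,R_2,\dots$ from the windows in key order, where $R_k$ ends with its $(\delta r_k)$th observer window. If $r_k=0$, the block is empty. Every window of $R_k$ ends before $t_k$, so the block is known in time.

**Tickets.** In each round the players take turns in the order of independent uniform numbers $u_i$. A player's price $\pi_k$ is what $\mathcal M$ would offer it as the next user fed. For a window $w$ containing $t_k$, let

$$s_k(w)=\prod_{j<k:\ t_j\in w}(1-\beta_j),$$

and let $s_k(w)=0$ for other windows. For a bid $b$, set

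$$\hat m_k=\frac1\delta\sum_{w\text{ observer}}s_k(w),\qquad\beta_k=(1-11\delta)\,\frac{r_k}{\hat m_k}\,\mathbf 1[b\le\pi_k].\tag{5}$$

Since $\hat m_k\ge\hat n(F_k)\ge r_k$, this is a probability.

**Seats.** The reported windows of donors and players are *seats*. Each player starts *unmarked* in its own seat. The donors' seats start vacant. Let $Z$ be the current set of vacant seats.

> **Algorithm 2 (TMU).** At the turn of an unfed player $i$ in round $k$:
>
> 1. Suppose that $i$ is unmarked, its seat contains $t_k$, and $X_{i,k}<\beta_k$. Select $i$, feed it, and move it to a uniformly random seat of $Z\cap R_k$, if there is one.
> 2. Suppose instead that its seat is in $R_k$. Move it to each $w\in Z$ with probability $\beta_ks_k(w)/(|Z\cap R_k|+1)$, these events being exclusive. If it moves, mark it. If it stays, feed it without selecting it. If the probabilities sum to more than 1, it stays.
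>
> Payments are as in Algorithm 1.

The base mechanism may accept a user fed by rule 2. The selected set is therefore a subset of its winners.

### B. Mechanism Analysis

**Lemma 4.** *TMU is universally truthful and individually rational.*

*Proof.* Observers and donors always have utility zero. A player affects neither the rounds, the blocks, the vacant seats nor the history until it is selected or has departed. The probabilities (5) are nonincreasing in the bid, by the induction in Lemma 1. The rest of that proof applies unchanged. ∎

At a turn of an unfed player in round $k$, let $E$ consist of its seat and all vacant seats. Put

$$D=|E\cap R_k|,\qquad\Lambda=\beta_k\sum_{w\in E}s_k(w).$$

Call the turn *overloaded* if $\Lambda>D$.

The *ideal process* differs from TMU only at overloaded turns. At such a turn nobody moves, a player seated in $R_k$ is fed, and a player who would be selected is only marked.

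Let $\mathcal C$ record the observer windows, the number of donors, the set of users who are players, the keys, the $u_i$ and the seed.

**Lemma 5.** *In the ideal process, conditioned on $\mathcal C$, the seating after every turn is a uniformly random injection of the players into the seats. Given any seating after a non-overloaded turn that feeds a player, that player was selected with probability $\Lambda/D$.*

The proof is in Appendix B.

**Lemma 6.** *With probability at least $1-n^{-5}$, the ideal process has no overloaded turn, has $\Lambda/D\ge1-22\delta$ at every turn with $\beta_k>0$, and feeds at least $N$ users.*

The proof is in Appendix C.

**Theorem 2.** *Assume unknown windows, all but $\delta n$ of which contain at least $432\,\delta^{-4}\ln n$ arrival times. Let $\mathcal M$ always output a feasible set, and let $S_N$ be the winners of $\mathcal M[N]$. TMU is universally truthful and individually rational, and it selects a feasible set $S$ with*

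$$\mathbb EV(S)\ge(1-22\delta)\,\mathbb EV(S_N)-\mathrm{OPT}/n.$$

*If costs are nonnegative and prices are at most $B$, its expected total payment exceeds that of $\mathcal M[N]$ by at most $B/n$.*

*Proof.* In the ideal process, the users fed are those finally seated in $\bigcup_kR_k$, ordered by block and then by $u_i$. The set of players is uniform given its size. By Lemma 5, the sequence fed is therefore uniformly random given its length. By Lemma 6, the winners of $\mathcal M$ in this process have expected value at least $\mathbb EV(S_N)-n^{-5}\mathrm{OPT}$.

At a turn that feeds a winner of $\mathcal M$, let $G\ge0$ be that winner's marginal value over the earlier winners. By submodularity, $V(S)$ is at least the sum of $G$ over the selected users. Given $\mathcal C$, the seating after the turn determines $G$, $\Lambda$ and $D$.

Lemma 5 now shows that $\mathbb EV(S)$ is at least the expected sum of $G\Lambda/D$ over the non-overloaded turns. Apply Lemma 6, and pass from the ideal process to TMU. Each of these two steps costs at most $n^{-5}\mathrm{OPT}$, which gives the value bound.

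For any fixed bids, TMU selects user $i$ with probability at most $n^{-5}$ more than $\mathcal M[N]$ does. In either mechanism, let $x_i(z)$ be its selection probability with bid $z$. Its expected payment is $c_ix_i(c_i)+\int_{c_i}^\infty x_i(z)\,dz$, and $x_i(z)=0$ for $z>B$. The excess is thus at most $Bn^{-5}$ per user. ∎

If $\mathcal M$ is $\rho$-competitive on all subinstances, then $\mathbb EV(S_N)\ge(N/n)\,\mathrm{OPT}/\rho$.

## V. Online Mechanism under a Hard Budget

We return to known statistics, with nonnegative costs and bids. TMK computes each payment from a different reference run, so its total payment can exceed a budget that $\mathcal M$ always respects. We replace these payments by ones that can all be read from a single run.

### A. Mechanism Design

Fix $\delta,\varepsilon,\eta\in(0,1)$. Suppose that $\mathcal M$ always pays at most $(1-\varepsilon)B$ in total and never offers more than $\eta B$.

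Each user independently becomes an *auditor* with probability $\delta$, and TMK runs on the others. For an auditor, the actual run is its reference run. We maintain a *claim* for every user.

- A non-auditor's claim is $b_i$ once TMK has selected it, and $0$ before that.
- After its turn at step $t$, an auditor's claim is $\frac{1-\delta}{\delta}\big(\tau_i(\hat W_i\cap[1,t])-b_i\big)^+$, where $\tau_i(\emptyset)=-\infty$.

Claims never decrease, and each is at most $\eta B/\delta$. A turn of user $i$ is *funded* if the claims of all *other* users then total at most $B-\eta B/\delta$.

> **Algorithm 3 (TMB).** Run TMK and update the claims regardless of funding.
>
> 1. Hire a non-auditor if TMK selects it at a funded turn, and pay it its bid.
> 2. Do not hire auditors. Pay each the claim it had after its last funded turn, or zero if there was none.

### B. Mechanism Analysis

**Lemma 7.** *TMB is budget feasible, individually rational and truthful in expectation.*

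*Proof.* Every payment is at most the recipient's claim just after the last funded turn of the run. At that moment, the owner of the turn has claim at most $\eta B/\delta$, and the others have at most $B-\eta B/\delta$ in total. This proves budget feasibility. Individual rationality is immediate.

Fix the other reports and all coins except the one that decides whether $i$ is an auditor. Until $i$ is fed, the others' claims are those of its reference run. Its funded turns therefore form an initial segment $I$ of the steps, and $I$ does not depend on its report.

For a report $(b,W)$, write $\tau=\tau_i(W\cap I)$. Let $\chi$ indicate that $b$ has a ticket in $W\cap I$. If $\chi=1$ then $b\le\tau$, and if $\chi=0$ then $b\ge\tau$. The expected utility is

$$(1-\delta)\chi\,(b-c_i)+(1-\delta)(\tau-b)^+=(1-\delta)\chi\,(\tau-c_i).$$

As in Lemma 1, the true report maximizes it. ∎

**Lemma 8.** *Under truthful reports, all turns are funded with probability at least $1-12\eta/(\delta\varepsilon^2)$.*

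The proof is in Appendix D. Together with Theorem 1, these lemmas give the following.

**Theorem 3.** *Assume known statistics and nonnegative costs. Let $\mathcal M$ pay at most $(1-\varepsilon)B$ in total and offer at most $\eta B$ to each user. TMB is budget feasible, individually rational and truthful in expectation. With $p$ as in Theorem 1, its hired set is within total variation distance $12\eta/(\delta\varepsilon^2)$ of the winners of $\mathcal M((1-\delta)p)$.*

Call a market *$\omega$-large* if $V(\{i\})\le\mathrm{OPT}/\omega$ for every $i$, where OPT is the best value of total cost at most $B$. Below, $o(1)$ denotes a function of $\omega$ that tends to zero.

**Corollary 3.** *Suppose that, for every budget, a budget-feasible base mechanism obtains $(1/\rho-o(1))\mathrm{OPT}$ on all $\omega$-large markets with monotone submodular value. Given $\omega$ and known statistics with $\kappa<1$, there is a mechanism that is budget feasible, individually rational and truthful in expectation, and that obtains*

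$$\big((1-\kappa)/\rho-o(1)\big)\mathrm{OPT}.$$

*If windows are independent of costs, $1-\kappa$ can be replaced by $\max\{\kappa,1-\kappa\}$.*

The proof is in Appendix E.

## VI. Related Work

### A. Budget-Feasible Procurement

Singer [15] introduced budget-feasible mechanisms, and Anari, Goel and Nikzad [16] studied them in large markets. In random order, constant ratios are known with bids [5], for non-monotone submodular values [6], and with posted prices [7], [8]. These online results do not let users choose their times. Our model follows [1].

### B. Online Auctions with Strategic Timing

Friedman and Parkes [17] considered misreported arrivals. Hajiaghayi, Kleinberg and Parkes [2] and Kleinberg [3] gave time-truthful secretary auctions for identical items. The use of monotone allocation with critical payments in Lemma 1 is standard [12].

The closest general methods are those of Eden, Feldman and Vardi [4] and Parkes and Duong [18]. The former convert offline random-sampling auctions into online ones, with constant-factor guarantees. The latter make an online policy monotone by cancelling some of its allocations. Neither reproduces the outcome distribution of a given mechanism.

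Pai and Vohra [19] and Mierendorff [20] study Bayesian revenue maximization with private deadlines, where the relation between patience and value also matters. A different line of work makes arrival positions equally attractive in advance [22], [23].

Several of our ingredients have antecedents. Lowering offer probabilities to meet a target rate is the attenuation idea of Alaei [13]. Preserving the input distribution of a black box underlies the reduction of Hartline and Lucier [21]. Reversible updates that keep a configuration uniform are central to [9], [10]. The auditors' payments adapt the random rebates of Babaioff, Kleinberg and Slivkins [14].

## VII. Conclusion

When window statistics are known and cheaper users are not more patient, a mechanism can be designed for impatient users and then made time-truthful. Its outcome distribution is preserved on a random $1-\kappa$ fraction of the users, and on all of them if it is winner-driven.

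Some questions remain open. Our result for unknown windows does not cover instances with many very short windows. Our hard-budget mechanism needs known statistics, is truthful only in expectation, and pays some users whom it does not hire. We do not claim the consumer sovereignty property of [1], and we do not determine the best ratio for impatient users.

## Appendix

### A. Proof of Proposition 1

Let $\mathcal M$ offer 0 to users $2,\dots,n$. It offers 1 to user 1 if all the others have already won, and makes no offer to user 1 otherwise. User 1 wins with probability $1/n$ if all other costs are 0, and never wins otherwise.

Take the cost vector $(1,0,\dots,0)$. Fix the arrivals of users $2,\dots,n$, and let $A$ be the latest. Let $x(t)$ be the probability that the given mechanism selects user 1 when it reports cost 1 and window $[t,t]$.

We have $x(t)=0$ for $t<A$. Indeed, the same observations up to $t$ occur with positive probability when a user who has not yet arrived has cost 1.

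Put $x^*=\max_tx(t)$ and $Y=(n-A+1)/n$. Averaging over arrivals and applying Cauchy–Schwarz gives

$$1/n\le\mathbb E[Yx^*]\le(\mathbb EY^2)^{1/2}(\mathbb Ex^*)^{1/2}.$$

We can couple $Y$ to be at most $1/n$ plus the minimum of $n-1$ independent uniform variables. That minimum has second moment $2/(n(n+1))$. Hence $(\mathbb EY^2)^{1/2}\le(1+\sqrt2)/n$, and $\mathbb Ex^*>1/6$.

Now let user 1 have cost 0. With probability at least $1-1/n$ it arrives no later than $A$. It can then make the report that attains $x^*$, which by individual rationality is paid at least $x^*$ in expectation. By truthfulness, its true report is paid at least as much. All other payments are nonnegative. ∎

### B. Proof of Lemma 5

Fix $\mathcal C$, and give every player a turn in every round, possibly an idle one.

The current seating determines the history. The users fed so far are exactly those seated in some $R_j$ whose turn in round $j$ has passed. To see this, note that a fed user never moves again, and that a seat containing $t_k$ lies in no $R_j$ with $j\le k$. The seating therefore also determines all past ticket probabilities.

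We prove the following two statements by induction over the turns.

1. The seating is uniform.
2. Given the seating, the players whose seats have not yet ended are unmarked independently. A player in seat $w$ is unmarked with probability $\prod(1-\beta_j)$, taken over its past turns $j$ with $t_j\in w$.

Both hold initially. Consider the turn of player $i$ in round $k$, and condition on the seats of the others. This fixes $E$, and the seat of $i$ is uniform on $E$. If that seat is in an earlier block, nothing happens.

For all its other possible seats the history is the same. So are $\beta_k$, $s_k$, $\Lambda$, $D$ and the distribution of the others' marks. Those marks are independent of $i$'s mark and are not affected by its move.

Suppose that the turn is not overloaded. Take $w\in E$ containing $t_k$, and $v\in E\cap R_k$. Given that $i$ sits in $w$, it is unmarked with probability $s_k(w)$. It therefore moves to $v$ with probability $s_k(w)\beta_k/D$. Given that it sits in $v$, we have $|Z\cap R_k|+1=D$, so it moves to $w$ with the same probability. These are the only moves, so its seat remains uniform.

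Player $i$ is unmarked in $w$ after the turn exactly when it was unmarked there before and had no ticket. Given that it now sits in $w$, this has probability $s_k(w)(1-\beta_k)$. Both statements are preserved. At an overloaded turn no seat changes, and the marking rule preserves the second statement directly.

Finally, after a non-overloaded turn, $i$ sits in a given $v\in E\cap R_k$ with probability $1/|E|$. It got there by being selected with probability $\sum_{w\in E}s_k(w)\beta_k/(D|E|)$. The ratio is $\Lambda/D$. ∎

### C. Proof of Lemma 6

A *box* is the set of windows whose arrival lies in a given interval and whose key lies in a given interval. There are at most $n^4$ distinct nonempty boxes.

Initially each window is independently an observer window, vacant or occupied, with probabilities $\delta$, $\delta$ and $1-2\delta$. Call this classification *good* if, for every box $F$ and every class $J$ of probability $p_J$,

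$$\big|\,|F\cap J|/p_J-|F|\,\big|\le\delta|F|+h.\tag{6}$$

By Bernstein's inequality, each instance of (6) fails with probability at most $2e^{-\delta^2h/3}=2n^{-12}$.

By Lemma 5, the classification has the same distribution given $\mathcal C$ after every turn. There are at most $n^2$ turns, and $n\ge\Delta$. So the classification is good throughout with probability at least $1-6(n^2+1)n^{-8}\ge1-n^{-5}$. Assume that it is.

**Loads.** Let $\varphi$ be a nonnegative combination of box indicators with total weight at most 1. Let $\hat\varphi$ and $\varphi_Z$ be $1/\delta$ times its sums over the observer windows and the vacant seats. If $\hat\varphi\ge h/\delta$, two applications of (6) give

$$\frac{(1-\delta)^2}{1+\delta}-\delta\ \le\ \frac{\varphi_Z}{\hat\varphi}\ \le\ \frac{(1+\delta)^2}{1-\delta}+\delta .$$

In particular, the ratio lies in $[1-5\delta,1+5\delta]$.

A turn with $\beta_k=0$ is not overloaded, so let $\beta_k>0$. Then $\hat m_k\ge r_k\ge h/\delta$. The estimate applies to the indicator of $R_k$. It also applies to $s_k$, which on the windows containing $t_k$ is a nondecreasing function of the arrival time with values in $[0,1]$.

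Passing from $Z$ to $E$ adds at most $1\le\delta^2r_k$ to $D$ and to $\Lambda$. Hence

$$1-5\delta\le\frac{D}{\delta r_k}\le1+6\delta,\qquad1-16\delta\le\frac{\Lambda}{\delta r_k}\le1-5\delta .$$

It follows that $1-22\delta\le\Lambda/D\le1$.

**Length.** A window containing $\Delta$ arrival times contains some $t_k$, because those arrivals have $\hat n\ge(1-\delta)\Delta-h\ge\Delta/2$.

Since $\Delta\le n$, we have $h\le\delta^2n/12$. The set of all windows thus has $\hat n\le2n$, so the number of rounds satisfies $K\le4n/\Delta=\delta^2n/(3h)$.

Let $L=\sum_kr_k$. Unrolling the definition of $r_k$ shows that, for some $0\le k\le K$,

$$L\ge\hat n(\{d<t_k\})+\sum_{j>k}\hat n(F_j)-Kh/\delta .$$

These boxes are disjoint. They miss only the windows that contain $t_k$ and those that contain no round. By (6),

$$L\ge(1-\delta)(1-\kappa-\delta)n-(K+1)h-Kh/\delta\ge(1-\kappa-3\delta)n .$$

The union of the blocks is a box with $\hat n=L$. By (6), it finally has at least $(1-4\delta)L-2h\ge(1-\kappa-8\delta)n$ occupied seats. All their occupants have been fed. ∎

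### D. Proof of Lemma 8

Fix the seed and the $u_i$. Put $e_{i,t}=(\pi_{i,t}-c_i)^+\le\eta B$. Let $y_{i,t}$ be the probability that user $i$, facing the fixed prices $\pi_{i,1},\dots,\pi_{i,t}$ alone, is unfed after step $t$. This probability includes the auditor coin, so $y_{i,t}\ge\delta$. Set $y_{i,0}=1$.

The factorization in Lemma 2 applies to the history up to any turn. Conditioned on that history, the users' auditor coins, windows and ticket coins remain independent across users. In particular, an unfed user stays unfed at turn $(i,t)$ with probability $y_{i,t}/y_{i,t-1}$. TMK selects it with probability $(1-\delta)q_t\mathbf 1[c_i\le\pi_{i,t}]/y_{i,t-1}$.

Define

$$Q_i=\mathbf 1[i\text{ is never fed}]\;\frac{1-\delta}{y_{i,T}}\sum_tq_te_{i,t}.$$

Let $U_i=e_{i,t}$ if TMK selects $i$ at step $t$, and $U_i=0$ if it never does. Write $Q=\sum_iQ_i$ and $U=\sum_iU_i$. The winners' costs plus $U$ equal the total payment of $\mathcal M$, which is at most $(1-\varepsilon)B$.

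**Comparing $Q$ with $U$.** Reveal the history turn by turn. By the probabilities above,

$$\mathbf 1[i\text{ unfed after step }t]\,\frac{1-\delta}{y_{i,t}}\sum_{s\le t}q_se_{i,s}\ -\ U_i\,\mathbf 1[i\text{ selected by step }t]$$

is a martingale from $0$ to $Q_i-U_i$. It changes only at the turns of user $i$, so the martingales of different users are orthogonal.

Thus $\mathbb EQ=\mathbb EU\le B$. Since $Q_iU_i=0$ and $Q_i,U_i\le\eta B/\delta$,

$$\mathbb E(Q-U)^2=\sum_i\mathbb E(Q_i^2+U_i^2)\le2\eta B^2/\delta .$$

**Comparing the auditors' claims with $Q$.** Let $A$ be the total final claim of the auditors, and condition on the final history $H$. An unfed user is an auditor with probability $\delta/y_{i,T}$. If it is one, its window and ticket coins have their original distribution.

Inequality (4) gives $\mathbb E[A\mid H]\le Q$. The terms of $A$ are conditionally independent and lie in $[0,\eta B/\delta]$. Hence $\mathrm{Var}(A\mid H)\le(\eta B/\delta)Q$.

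**Conclusion.** The final claims total at most

$$(1-\varepsilon)B+\big(A-\mathbb E[A\mid H]\big)+(Q-U).$$

The last two terms have mean zero and are uncorrelated, so their sum has variance at most $3\eta B^2/\delta$.

We may assume $\eta/\delta\le\varepsilon/2$, since otherwise the lemma is vacuous. A turn can then be unfunded only if this sum exceeds $\varepsilon B/2$. Chebyshev's inequality completes the proof. ∎

### E. Proof of Corollary 3

Take $\delta=\varepsilon=\omega^{-1/8}$ and $\eta=\omega^{-1/2}$. Let $\mathcal M$ be the base mechanism with budget $(1-\varepsilon)B$.

Obtain $\mathcal M'$ by replacing every price above $\eta B$ with $-\infty$, leaving the price function otherwise unchanged. On any input, $\mathcal M'$ loses at most $1/\eta$ of the winners of $\mathcal M$. It therefore loses value at most $\mathrm{OPT}/(\eta\omega)$. Apply Theorem 3 to $\mathcal M'$, and put $p'=(1-\delta)(1-\kappa)$.

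Let $O$ be an optimal set. Give its members their marginal values in a fixed order. These weights sum to OPT, each is at most $\mathrm{OPT}/\omega$, and every subset of $O$ has value at least its weight. Rounding down a fractional knapsack solution gives a subset of cost at most $(1-\varepsilon)B$ and weight at least $(1-\varepsilon-1/\omega)\mathrm{OPT}$.

Let $\mathrm{OPT}'$ be the optimum of the sampled market with the reduced budget. Then

$$\mathbb E\,\mathrm{OPT}'\ge p'(1-\varepsilon-1/\omega)\,\mathrm{OPT}.$$

If $\mathrm{OPT}'\ge\mathrm{OPT}/\sqrt\omega$, that market is $\sqrt\omega$-large. The remaining samples contribute at most $\mathrm{OPT}/\sqrt\omega$ to the expectation. So $\mathcal M'(p')$ obtains $((1-\kappa)/\rho-o(1))\mathrm{OPT}$.

Its winners always have value at most OPT. The total variation error in Theorem 3 therefore costs at most $12\omega^{-1/8}\mathrm{OPT}$.

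For the last claim, run the base mechanism offline at the most congested step, as in Corollary 1. This is budget feasible and universally truthful, and the same sampling argument applies with $p'=\kappa$. ∎
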